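# Solving Monotone Variational Inequalities over Level Sets without a Constraint Qualification: A Characterization of the Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for monotone variational inequalities over a level set $\{c\le 0\}$ usually assume Slater's condition or a similar regularity property. We determine when every such assumption can be dropped. Let $F$ be monotone and Lipschitz continuous on a real Hilbert space of dimension at least three, and let $c$ range over the convex functions that are bounded on bounded sets. We give a necessary and sufficient condition on $F$ for the existence of an algorithm that uses values and subgradients of $c$ and converges weakly to a solution of every solvable problem. A second condition does the same for norm convergence. When the condition holds, one explicit half-space algorithm converges. When it fails, no deterministic or randomized algorithm does, even for constraints with a Lipschitz gradient. This happens for nonzero linear objectives and nontrivial bilinear games. We also show that in $\mathbb R^3$, if unbounded feasible sets are allowed, no algorithm can always approach the optimal value of a linear objective. Finally, we construct one computable problem in $\ell^2$ for which no computable sequence converges weakly to a solution.

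**Keywords** variational inequality; half-space projection; Slater's condition; oracle model; hierarchical optimization; Hilbert space

**MR(2020) Subject Classification** 65K15; 47J20; 47J25; 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $F:H\to H$ is monotone and Lipschitz continuous, and $c:H\to\mathbb R$ is convex. With $C=\{x\in H:c(x)\le0\}$, we seek $x^*\in C$ satisfying
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
The set of solutions is denoted by $S$.

Projecting onto $C$ can be as hard as (1.1) itself. Fukushima [1] therefore projected onto the half-space
$$C_n=\{w:c(x_n)+\langle\xi_n,w-x_n\rangle\le0\},\qquad\xi_n\in\partial c(x_n),$$
and proved convergence for strongly monotone $F$. For monotone $F$, He and Wu [2] combined this device with the subgradient extragradient method of Censor, Gibali and Reich [3]. Chen and Ye [4] then reduced the work to one value of $F$ per iteration with the scheme
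$$x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)),\qquad y_{n+1}=P_{C_{n+1}}(x_{n+1}-\lambda F(y_n)),$$
where $T_n$ is a second half-space. Their weak convergence theorem makes three demands on $c$: a Lipschitz gradient, a bound $\|F\|\le K\|c'\|$ on the boundary of $C$, and Slater's condition $\inf c<0$. They leave open how the boundary bound can be secured.

The first two demands can be avoided by other algorithms, provided that Slater's condition or an error bound is kept [5, 6]. See also the recent projection-free method in [7]. Approximate solutions can be computed with explicit rates [8, 9], but such rates do not give convergence of the iterates. What remains is the following question.

*Can some algorithm converge to a solution of (1.1) under the sole assumption that a solution exists?*

The same question arises when $C$ is the set of minimizers of a convex function or the fixed point set of a nonexpansive mapping. There the answer is positive for strongly monotone $F$ [10, 11]. For general monotone operators and convex objectives, the known results give either $\operatorname{dist}(x_n,S)\to0$ under compactness assumptions [12, 13], or convergence under conditions that link the parameters of the method to the geometry of the constraint [12, 14, 15].

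In this paper we answer the question for every $F$, provided that $\dim H\ge3$. In finite dimensions, such an algorithm exists if and only if
$$F(p)\ne0,\quad h\ne0,\quad\langle F(p),h\rangle=0\quad\Longrightarrow\quad\langle F(p+h),h\rangle>0.\tag{U}$$
For a gradient $F=f'$, this says that $f$ is not constant on any segment outside its set of minimizers. In infinite dimensions, (U) must be supplemented by an asymptotic condition, which has one form for weak convergence and another for norm convergence (Theorem 4.4). The negative half covers all algorithms that learn $c$ through values and gradients. They may be randomized, know $F$ completely, and use unlimited memory and computation. Thus the regularity assumptions in the convergence theorems for general monotone operators cannot all be removed, whatever method is used.

The closest negative result known to us is due to Zhang, Chen, Xu and Zhang [16]. They show that zero-respecting methods cannot reach a prescribed absolute accuracy on all simple bilevel problems within a fixed number of steps. Their hard problem depends on that number, so asymptotic convergence is not excluded. Bolte and Pauwels [17] give smooth convex counterexamples for particular methods.

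Our proof uses a resisting oracle in the sense of [18], together with the kind of diagonal argument used to show that a problem cannot be solved by a single limit [19]. Theorem 4.7 is related to Neumann's work on noncomputable fixed points [20], but it excludes even convergence without a rate. The algorithm in the positive half combines Fukushima's step with the regularization of Browder [21] and Mosco [22]; compare [6]. Its ingredients are classical. The new point is that it converges without regularity for every operator for which any algorithm does.

Section 2 fixes the model and the conditions on $F$. Section 3 presents the algorithm and proves that the conditions are sufficient. Section 4 proves that they are necessary and draws consequences. Section 5 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence. For a closed convex set $D$, $P_D$ is the projection onto $D$ and $d_D$ is the distance to $D$.

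**Assumption 2.1** *(H1) $F:H\to H$ is monotone and $L$-Lipschitz continuous, with $L>0$.*

*(H2) $c:H\to\mathbb R$ is convex and bounded on bounded sets, and $S\neq\emptyset$.*

Under (H2), $c$ is continuous and weakly lower semicontinuous, and $\partial c$ is nonempty-valued and bounded on bounded sets. We also use the following standard facts [23, 24].

**Lemma 2.2** *Let $D\subseteq H$ be nonempty, closed and convex, and let (H1) hold.*

*(i) If $y^+=P_D(y-a)$ and $u\in D$, then $\|y^+-u\|^2\le\|y-u\|^2-\|y^+-y\|^2+2\langle a,u-y^+\rangle$.*

*(ii) A point $u\in D$ solves the variational inequality for $F$ on $D$ if and only if $\langle F(x),u-x\rangle\le0$ for all $x\in D$. In particular, the solution set is closed and convex.*

*(iii) For $\mu>0$, the variational inequality for $F+\mu I$ on $D$ has exactly one solution.*

*(iv) If $f:H\to\mathbb R$ is continuous and convex, then its Moreau envelope $\min_y\{f(y)+\frac12\|x-y\|^2\}$ is convex, and its gradient $x-\operatorname{prox}_f(x)$ is $1$-Lipschitz.*

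**Definition 2.3** *At each step $n$, an* algorithm *chooses a query $z_n\in H$, receives $c(z_n)$ and an element of $\partial c(z_n)$, and outputs a point $x_n\in H$. Queries and outputs are arbitrary functions of $F$, of the answers received so far and of a random seed. We only require that they be Borel measurable in the seed for each fixed $c$. A deterministic algorithm is one that ignores the seed.*

Methods with inner loops are included, since an algorithm may repeat its last output.

For $p\in H$ and $r>0$, put
$$\omega_p(r)=\inf\Big\{\liminf_{n\to\infty}\langle F(p+h_n),h_n\rangle:\ h_n\rightharpoonup0,\ \|h_n\|=r\Big\},$$
with $\inf\emptyset=+\infty$. Monotonicity gives $\omega_p(r)\ge0$.

**Definition 2.4** *We say that $F$ satisfies*

*(W), if (U) holds and, for each $p$ with $F(p)\ne0$, we have $\omega_p(r)>0$ for some $r>0$;*

*(N), if (U) holds and, for each $p$ with $F(p)\ne0$, we have $\omega_p(r)>0$ for every $r>0$.*

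The second part of (N) is a pointwise version of Browder's condition (S) [25]. In finite dimensions $\omega_p\equiv+\infty$, so (U), (W) and (N) coincide.

**Lemma 2.5** *Let (H1) hold and put $q(x)=\langle F(x)-F(0),x\rangle$. Then*
$$q(b/2+w)\le q(b)+4L\|w\|^2,\quad\forall b,w\in H.$$

**Proof** Let $G=F-F(0)$ and $x_\pm=b/2\pm w$. Since $b-x_\pm=x_\mp$, monotonicity gives $\langle G(b)-G(x_\pm),x_\mp\rangle\ge0$. Adding these two inequalities, we get
$$\langle G(x_+),x_-\rangle+\langle G(x_-),x_+\rangle\le q(b).$$
Now add $\langle G(x_+)-G(x_-),x_+-x_-\rangle\le4L\|w\|^2$. The result is $q(x_+)+q(x_-)\le q(b)+4L\|w\|^2$, and $q(x_-)\ge0$. □

## 3. Algorithm and its convergence

Each inner step below uses one value of $F$, one value and one subgradient of $c$, and one projection onto a half-space. No constant of the problem is needed.

**Algorithm 3.1** For $k=1,2,\dots$, put $\mu_k=1/\ln(k+2)$, $\delta_k=1/k$ and $\lambda_k=k^{-3}$.

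Step 1. Set $y_0=0$.

Step 2. For $i=0,\dots,k^4-1$, take $\xi_i\in\partial c(y_i)$ and compute
$$y_{i+1}=P_{T_i}\big(y_i-\lambda_k(F(y_i)+\mu_ky_i)\big),\qquad T_i=\{w:c(y_i)+\langle\xi_i,w-y_i\rangle\le\delta_k\}.$$

Step 3. Output $x_k=y_{k^4}$.

Every $T_i$ contains $C^k:=\{x:c(x)\le\delta_k\}$, which contains $C$. Hence the steps are well defined. Let $u_k$ be the solution of the variational inequality for $F+\mu_kI$ on $C^k$.

**Lemma 3.2** *Let Assumption 2.1 hold. If $\{u_k\}$ is bounded, then $\|x_k-u_k\|\to0$.*

**Proof** Fix $p\in C$ and $\rho\ge\max\{\|p\|,1+\sup_k\|u_k\|\}$. Let $B$ bound $\|F(y)\|+\|y\|$ and the norms of all subgradients of $c$ on the ball $\|y\|\le2\rho$. We omit the index $k$ and write $A=F+\mu I$. Note that $\mu,\delta\le1$.

Consider a step from $y$ to $y^+$ with $\|y\|\le2\rho$, and let $s=\max\{c(y)-\delta,0\}$. Since $y^+$ lies in the half-space built at $y$, we have $s\le B\|y^+-y\|$. By convexity, the point $y'=y+\frac{s}{s+\delta}(p-y)$ belongs to $C^k$, and $\|y-y'\|\le3\rho s/\delta$. Strong monotonicity of $A$ and the inequality $\langle A(u),y'-u\rangle\ge0$ give
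$$\langle A(y),y-u\rangle\ge\mu\|y-u\|^2+\langle A(u),y-y'\rangle\ge\mu\|y-u\|^2-\frac{3\rho B^2}{\delta}\|y^+-y\|.$$
Put $M=B+3\rho B^2$. By Lemma 2.2 (i),
$$\begin{aligned}\|y^+-u\|^2&\le(1-2\lambda\mu)\|y-u\|^2-\|y^+-y\|^2+\frac{2\lambda M}{\delta}\|y^+-y\|\\&\le(1-2\lambda\mu)\|y-u\|^2+\frac{\lambda^2M^2}{\delta^2}.\end{aligned}$$
The numbers $\eta_k=\lambda_kM^2/(2\mu_k\delta_k^2)$ tend to zero. Let $k$ be so large that $\eta_k\le1$ and $2\lambda_k\mu_k\le1$. Induction on $i$ then gives
$$\|y_i-u_k\|^2\le(1-2\lambda_k\mu_k)^i\|u_k\|^2+\eta_k\le\rho^2,$$
and the last bound keeps $y_i$ in the ball of radius $2\rho$. Since $k^4\lambda_k\mu_k\to\infty$, the claim follows. □

**Lemma 3.3** *Let Assumption 2.1 hold. Then*
$$\langle F(u_k),u_k-x\rangle\le\mu_k\langle u_k,x-u_k\rangle\le\mu_k\|x\|^2/4,\quad\forall x\in C.\tag{3.1}$$
*Moreover, if $p\in S$ and $s_k\in[0,1]$, then every weak limit of a subsequence of $\{p+s_k(u_k-p)\}$ belongs to $S$.*

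**Proof** The first inequality in (3.1) follows from the definition of $u_k$, and the second from completing the square. Put $w_k=p+s_k(u_k-p)$. Then $c(w_k)\le\delta_k$, so any weak limit lies in $C$.

For $x\in C$, we have $\langle F(x),p-x\rangle\le0$. By monotonicity and (3.1), we also have $\langle F(x),u_k-x\rangle\le\mu_k\|x\|^2/4$. Hence $\langle F(x),w_k-x\rangle\le\mu_k\|x\|^2/4$. Pass to the limit and apply Lemma 2.2 (ii). □

**Theorem 3.4** *Let Assumption 2.1 hold, let $p=P_S(0)$, and let $\{x_k\}$ be generated by Algorithm 3.1.*

*(i) Suppose that $F(p)=0$, or that there are $\kappa,\alpha>0$ with*
$$d_C(x)\le\kappa\max\{c(x),0\}^\alpha\quad\text{whenever }\|x-p\|\le1.\tag{3.2}$$
*Then $x_k\to p$. In particular, this holds under Slater's condition.*

*(ii) If $F$ satisfies (W), then $x_k\rightharpoonup p$.*

*(iii) If $F$ satisfies (N), then $x_k\to p$.*

**Proof** By Lemma 3.2, it suffices to prove the assertions for $\{u_k\}$.

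(i) This is the classical regularization argument. Put $R_k=\max\{1,\|u_k-p\|\}$. The point $w_k=p+(u_k-p)/R_k$ lies in $C^k$ and within distance one of $p$. By (3.1), monotonicity and $p\in S$,
$$\mu_k\langle u_k,u_k-p\rangle\le R_k\langle F(p),p-w_k\rangle\le R_k\|F(p)\|\,d_C(w_k).$$
Under either hypothesis, $\|F(p)\|d_C(w_k)/\mu_k\to0$. Therefore
$$\|u_k-p\|^2\le\langle p,p-u_k\rangle+o(1)R_k,$$
and so $\{u_k\}$ is bounded. Its weak cluster points lie in $S$, whence $\limsup_k\langle p,p-u_k\rangle\le0$. Thus $u_k\to p$.

If $c(z)<0<c(x)$, then $x+\frac{c(x)}{c(x)-c(z)}(z-x)\in C$. So Slater's condition implies (3.2) with $\alpha=1$.

(ii) and (iii). In view of (i), assume that $F(p)\ne0$. If $p+h\in S$, then
$$0\le\langle F(p),h\rangle\le\langle F(p+h),h\rangle\le0,$$
and (U) forces $h=0$. Hence $S=\{p\}$.

We claim that $\omega_p(r)>0$ implies $\|u_k-p\|<r$ for all large $k$. Otherwise, along a subsequence, there are $s_k\in(0,1]$ such that $h_k=s_k(u_k-p)$ has norm $r$. Lemma 3.3 and $S=\{p\}$ give $h_k\rightharpoonup0$. By monotonicity along the segment $[p,u_k]$ and by (3.1),
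$$\langle F(p+h_k),h_k\rangle\le\langle F(u_k),h_k\rangle\le\mu_k\|p\|^2/4\to0.$$
This contradicts $\omega_p(r)>0$ and proves the claim.

Under (N), the claim gives $u_k\to p$. Under (W), it shows that $\{u_k\}$ is bounded, and Lemma 3.3 gives $u_k\rightharpoonup p$. □

## 4. Necessity of the conditions

We shall defeat a given algorithm by shrinking the feasible set each time its output comes close to the current solution. The oracle is exact, so a point once reported feasible must remain feasible. We therefore place the part of the set that will be removed in a half-hyperplane which the algorithm is unlikely to hit.

Let $v,e$ be orthonormal vectors, and let $\pi$ be the orthogonal projection onto $e^\perp$. Let $A_1\supseteq A_2\supseteq\cdots$ be closed convex subsets of $e^\perp$ such that, for every $j$,
$$0\in A_j,\qquad\langle v,\cdot\rangle\ge0\ \text{ on }A_j,\qquad A_j\cap v^\perp=A_\infty:=\bigcap_iA_i.\tag{4.1}$$

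A *stream* is a sequence of pairs $(j_i,I_i)$, $i\ge1$. Here $j_1\le j_2\le\cdots$ are positive integers, called its indices, and $I_i=[\alpha_i,\beta_i]$ are nested nondegenerate subintervals of $[0,1]$ with $|I_{i+1}|\le|I_i|/2$. The intervals shrink to a point $\theta$, called the *slope* of the stream. To a stream we attach
$$D_i=\{x:\pi x\in A_{j_i},\ \alpha_i\langle v,x\rangle\le\langle e,x\rangle\le\beta_i\langle v,x\rangle\},$$
$$f=\sup_i2^{-i}d_{D_i}^2,\qquad c(x)=\min_y\Big\{f(y)+\frac12\|x-y\|^2\Big\}.\tag{4.2}$$
Each $D_i$ is closed and convex and contains $A_\infty$. The function $f$ is convex with $0\le f\le\frac12\|\cdot\|^2$, so it is continuous. Hence $c$ is convex, $c'$ is $1$-Lipschitz, $\min c=0$, and $C=\bigcap_iD_i$. Explicitly,
$$C=\begin{cases}\{a+\theta\langle v,a\rangle e:a\in A_j\},&\text{if }j_i=j\text{ for all large }i,\\ A_\infty,&\text{if }j_i\to\infty.\end{cases}\tag{4.3}$$

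A *prefix* is a finite initial part of a stream. For a prefix $\sigma$, let $U(\sigma)$ be the set of points $x$ at which $(c(x),c'(x))$ is the same for all streams extending $\sigma$. This set is closed, and it grows when $\sigma$ is extended. Finally, the sets
$$\Pi_\theta=\{x:\langle v,x\rangle>0,\ \langle e,x\rangle=\theta\langle v,x\rangle\},\qquad\theta\in[0,1],$$
are pairwise disjoint Borel sets.

**Lemma 4.1** *If a stream has slope $\theta$ and $x\notin\Pi_\theta$, then $x\in U(\sigma)$ for some prefix $\sigma$ of this stream.*

**Proof** Suppose first that $x\in C$. By (4.1) and (4.3), $x\in A_\infty$. Then the answer at $x$ is $(0,0)$ for every stream.

Now let $x\notin C$ and $y=\operatorname{prox}_f(x)$. If $y$ were in $C$, the bounds $0\le f\le\frac12\|\cdot-y\|^2$ would give $\partial f(y)=\{0\}$, and hence $x=y\in C$. Thus $f(y)>0$. Put $f_k=\max_{i\le k}2^{-i}d_{D_i}^2$, and choose $k$ with
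$$f_k(y)>2^{-k}(\|y\|+1)^2.$$
For any stream with the same first $k$ terms, all later terms of the supremum in (4.2) are at most $2^{-k}\|\cdot\|^2$. Its function $f$ therefore equals $f_k$ near $y$. Consequently $y$ is a local, and thus a global, minimizer in the definition of its $c(x)$. So $c(x)=f_k(y)+\frac12\|x-y\|^2$ and $c'(x)=x-y$ for all these streams. □

**Lemma 4.2** *Let (4.1) hold, and fix an algorithm and Borel sets $O_1,O_2,\dots\subseteq H$. Suppose that, for every $j$ and every stream whose indices are eventually equal to $j$,*
$$\liminf_{n\to\infty}\mathbb P(x_n\in O_j)\ge3/4.$$
*Then there are a stream with $C=A_\infty$ and times $n_1<n_2<\cdots$ such that, on this stream,*
$$\liminf_{j\to\infty}\mathbb P(x_{n_j}\in O_j)\ge3/4.$$

**Proof** For a prefix $\sigma$, let $G_n(\sigma)$ be the event that the first $n$ queries lie in $U(\sigma)$. By induction on $n$, this event is the same for all streams extending $\sigma$. On it, the outputs $x_1,\dots,x_n$ and the next query $z_{n+1}$ are also the same for all these streams.

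We first prove the following claim. *If $\sigma$ has last index $j$, then for all $n\ge0$ and $\eta>0$ it has a finite extension $\sigma'$, with last index $j$, such that $\mathbb P(G_n(\sigma'))>1-\eta$.*

For $n=0$ there is nothing to prove. Suppose that $\tau$ is such an extension for $n-1$. Let $z$ be the $n$-th query on some fixed stream extending $\tau$. Since the sets $\Pi_\theta$ are disjoint, $\mathbb P(z\in\Pi_\theta)>0$ for at most countably many $\theta$. Choose $\theta$ in the last interval of $\tau$ with $\mathbb P(z\in\Pi_\theta)=0$. Continue $\tau$ to a stream of slope $\theta$, keeping the index $j$.

On $G_{n-1}(\tau)$, the $n$-th query on this stream is again $z$. By Lemma 4.1, $z$ almost surely belongs to $U(\sigma')$ for all sufficiently long prefixes $\sigma'$ of the stream. Since $\mathbb P(G_{n-1}(\tau))>1-\eta$, continuity of the measure proves the claim.

We now construct prefixes $\sigma_1,\sigma_2,\dots$, each extending the previous one, where $\sigma_j$ has last index $j$. Start with the empty prefix $\sigma_0$ and $n_0=0$. Given $\sigma_{j-1}$, append one term with index $j$. Apply the claim successively for $n=1,2,\dots$ with $\eta=1/n$, taking a strictly longer prefix each time. This produces a stream whose indices are eventually $j$, together with prefixes $\tau_n$ of it such that $\mathbb P(G_n(\tau_n))>1-1/n$. By hypothesis, there is $n_j>\max\{j,n_{j-1}\}$ such that
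$$\mathbb P(x_{n_j}\in O_j)\ge3/4-1/j$$
on this stream. Put $\sigma_j=\tau_{n_j}$.

The union of the $\sigma_j$ is a stream whose indices tend to infinity, so its feasible set is $A_\infty$. On $G_{n_j}(\sigma_j)$, it yields the same output $x_{n_j}$ as the stream used at stage $j$. Hence it satisfies $\mathbb P(x_{n_j}\in O_j)\ge3/4-2/j$. □

It remains to find suitable sets $A_j$. We distinguish three cases, which may overlap.

(A) Condition (U) fails.

(B) There is $p$ with $F(p)\ne0$ and $\omega_p(r)=0$ for all $r>0$.

(C) There are $p$ and $r>0$ with $F(p)\ne0$ and $\omega_p(r)=0$.

If (W) fails, then (A) or (B) holds. If (N) fails, then (A) or (C) holds.

**Lemma 4.3** *Let (H1) hold, let $\dim H\ge3$, and suppose that (A), (B) or (C) holds. After a translation of $H$, there are orthonormal vectors $v,e$, sets $A_j$ satisfying (4.1), and nonzero vectors $h_j$ with the following properties.*

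*(i) On the feasible set $A_\infty$, the point $0$ solves (1.1).*

*(ii) For every stream whose indices are eventually $j$, problem (1.1) has a unique solution $u$, and $\langle u,h_j\rangle=\|h_j\|^2$.*

*(iii) In case (A), $h_j=(-1)^jh$ for a fixed vector $h$. In cases (B) and (C), the $h_j$ are pairwise orthogonal, with $\|h_j\|\to\infty$ in case (B) and $r/4\le\|h_j\|\le r/2$ in case (C).*

**Proof** In cases (B) and (C), move the origin to $p$. In case (A), let $(p,h_0)$ violate (U). The nondecreasing function $s\mapsto\langle F(p+sh_0),h_0\rangle$ then vanishes on $[0,1]$. Move the origin to an interior point of the segment $[p,p+h_0]$ at which $F\neq0$. Let $h$ be a positive multiple of $h_0$ so small that
$$\langle F(sh),h\rangle=0\quad(|s|\le1),\qquad16L\|h\|\le\|F(0)\|.$$

In all cases, put $g=F(0)\neq0$ and $v=-g/\|g\|$. Let $e$ be a unit vector orthogonal to $v$, and in case (A) also orthogonal to $h$.

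We shall choose $t_j>0$ and $h_j\in\{v,e\}^\perp$ inductively. Write
$$p_j^\theta=h_j+t_j(v+\theta e),\qquad\gamma_j=t_j\|g\|/4.$$
Our aim is the following pair of inequalities, for all $\theta\in[0,1]$ and $i>j$:
$$\langle F(p_j^\theta),-p_j^\theta\rangle\ge2\gamma_j,\qquad\langle F(p_j^\theta),h_i-p_j^\theta\rangle\ge\tfrac32\gamma_j.\tag{4.4}$$
At stage $i$, first take $0<t_i\le2^{-i}$ so small that
$$64Lt_i\le\|g\|,\qquad2t_i\|F(p_j^\theta)\|\le\gamma_j/2\quad(j<i,\ \theta\in[0,1]).\tag{4.5}$$

*Case (A).* Put $h_i=(-1)^ih$. Let $w=t_j(v+\theta e)$, so that $\|w\|\le2t_j$ and $\langle g,w\rangle=-t_j\|g\|$. For $b\in\{0,h,-h\}$, we have $\langle F(h_j),b-h_j\rangle=0$. Lipschitz continuity therefore gives
$$\langle F(p_j^\theta),b-h_j\rangle\ge-2L\|w\|\|h\|,\qquad\langle F(p_j^\theta),-w\rangle\ge t_j\|g\|-L(\|h\|+\|w\|)\|w\|.$$
Adding these inequalities, we obtain
$$\langle F(p_j^\theta),b-p_j^\theta\rangle\ge t_j\|g\|\Big(1-\frac38-\frac1{16}\Big)\ge2\gamma_j.$$
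This proves (4.4).

*Cases (B) and (C).* Put $r_i=i$ in case (B) and $r_i=r$ in case (C), and let $q$ be as in Lemma 2.5. Since $\omega_0(r_i)=0$, there is a sequence $b_n\rightharpoonup0$ with $\|b_n\|=r_i$ and $q(b_n)\le\gamma_i$ for all $n$. Let $Q$ be the orthogonal projection onto $\{v,e,h_1,\dots,h_{i-1}\}^\perp$. Then $\|Qb_n-b_n\|\to0$. Moreover, $Qb_n\rightharpoonup0$, and weak convergence is uniform against the compact set $\{F(p_j^\theta):j<i,\ \theta\in[0,1]\}$. Thus, for large $n$, the vector $h_i=Qb_n/2$ satisfies
$$r_i/4\le\|h_i\|\le r_i/2,\qquad\|p_i^\theta-b_n/2\|\le2t_i,\qquad|\langle F(p_j^\theta),h_i\rangle|\le\gamma_j/2$$
for all $j<i$ and $\theta\in[0,1]$. By Lemma 2.5 and (4.5),
$$\langle F(p_i^\theta),p_i^\theta\rangle=q(p_i^\theta)-t_i\|g\|\le\gamma_i+16Lt_i^2-4\gamma_i\le-2\gamma_i.$$
These estimates give (4.4).

In all cases, (iii) holds, and (4.4) and (4.5) imply
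$$\langle F(p_j^\theta),y-p_j^\theta\rangle\ge\gamma_j,\quad\forall y\in Y_j^\theta:=\operatorname{conv}\big(\{0\}\cup\{p_i^\theta:i>j\}\big).\tag{4.6}$$

Define $A_j=\overline{\operatorname{conv}}(\{0\}\cup\{h_i+t_iv:i\ge j\})$. On $A_j$ we have $0\le\langle v,\cdot\rangle\le2^{-j}$, so $A_\infty\subseteq v^\perp$. If a sequence of convex combinations of the generators of $A_j$ converges to a point of $v^\perp$, then the weights of $h_j+t_jv$ tend to zero. Moving these weights to the generator $0$ shows that $A_j\cap v^\perp\subseteq A_{j+1}$. This proves (4.1). Since $A_\infty$ is orthogonal to $g$, (i) follows.

To prove (ii), let the stream have slope $\theta$. By (4.3), $C$ is the closed convex hull of $p_j^\theta$ and $Y_j^\theta$. By (4.6), $p_j^\theta$ is a solution. Let $u$ be any solution, and write
$$u=\lim_{n\to\infty}\big[(1-s_n)p_j^\theta+s_ny_n\big],\qquad s_n\in[0,1],\quad y_n\in Y_j^\theta.$$
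Lemma 2.2 (ii) gives $\langle F(p_j^\theta),u-p_j^\theta\rangle\le0$, so (4.6) forces $s_n\to0$. For each $a\in\{v,e,h_1,h_2,\dots\}$, the functional $\langle a,\cdot\rangle$ is bounded on $Y_j^\theta$, by (iii). Hence $\langle a,u-p_j^\theta\rangle=0$. As $u-p_j^\theta$ belongs to the closed span of these vectors, $u=p_j^\theta$. □

We can now prove the main result.

**Theorem 4.4** *Let $\dim H\ge3$, and let $F:H\to H$ be monotone and Lipschitz continuous. The following statements are equivalent.*

*(i) $F$ satisfies (W).*

*(ii) For every $c$ satisfying (H2) and every choice of subgradients, Algorithm 3.1 converges weakly to a point of $S$.*

*(iii) There is an algorithm that converges weakly to a point of $S$, with probability at least $3/4$, for every convex $c$ with $1$-Lipschitz gradient, $\min c=0$ and $S\ne\emptyset$.*

*The same equivalence holds with (N) in place of (W) and norm convergence in place of weak convergence. If (U) fails, then (iii) is false even when $C$ is required to be compact.*

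**Proof** Theorem 3.4 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (iii) holds and (i) fails. We are in case (A) or (B) for weak convergence, and in case (A) or (C) for norm convergence. The class of functions in (iii) is invariant under translations, so we may use the objects of Lemma 4.3. Put
$$O_j=\{x:\langle x,h_j\rangle>\|h_j\|^2/2\}.$$
This set is weakly open. By Lemma 4.3 (ii), it contains the unique solution for every stream whose indices are eventually $j$. Thus (iii) and Fatou's lemma verify the hypothesis of Lemma 4.2. We obtain a problem with $C=A_\infty$ on which the events $E_j=\{x_{n_j}\in O_j\}$ satisfy
$$\liminf_{j\to\infty}\big(\mathbb P(E_j)+\mathbb P(E_{j+1})\big)\ge3/2.\tag{4.7}$$

This problem is solvable by Lemma 4.3 (i). So the algorithm converges on it, in the relevant sense, with probability at least $3/4$. Along any convergent run, $E_j$ and $E_{j+1}$ cannot both occur for large $j$:

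- In case (A), their joint occurrence gives $|\langle x_{n_j}-x_{n_{j+1}},h\rangle|>\|h\|^2$, whereas $\langle x_n,h\rangle$ converges.
- In case (B), $E_j$ gives $\|x_{n_j}\|>\|h_j\|/2\to\infty$, whereas a weakly convergent sequence is bounded.
- In case (C), the run converges in norm and $h_j\rightharpoonup0$. Hence $\langle x_{n_j},h_j\rangle\to0$, whereas $\|h_j\|\ge r/4$.

By the reverse Fatou lemma,
$$\limsup_{j\to\infty}\big(\mathbb P(E_j)+\mathbb P(E_{j+1})\big)\le\frac34\cdot1+\frac14\cdot2=\frac54,$$
which contradicts (4.7).

In case (A), all feasible sets used are closed and bounded and lie in the span of $h,v,e$. This proves the last assertion. □

For the functions in (iii), we have $C=\operatorname{argmin}c=\operatorname{Fix}(I-c')$, and $I-c'$ is firmly nonexpansive. An evaluation of this mapping costs one query. The impossibility statements therefore apply also to variational inequalities over fixed point sets and, when $F$ is a gradient, to simple bilevel convex programs.

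**Corollary 4.5** *Let $H=\mathbb R^d$ with $d\ge3$, and let (H1) hold. An algorithm converging to a solution for every $c$ satisfying (H2) exists if and only if (U) holds. In particular:*

*(i) If $F=f'$, it exists if and only if every nondegenerate segment on which $f$ is constant consists of minimizers of $f$.*

*(ii) If $F(x)=Ax+b$ and $K=\ker(A+A^{\mathsf T})$, it exists if and only if $F\equiv0$, or $K=\{0\}$, or $K$ is spanned by one vector $h$ with $Ah=0$ and $\langle b,h\rangle\ne0$.*

**Proof** The first assertion is Theorem 4.4. For (i), note that $\langle F(p),h\rangle=\langle F(p+h),h\rangle=0$ exactly when $f$ is constant on $[p,p+h]$.

For (ii), condition (U) says that, for each nonzero $h\in K$, the mapping $F$ vanishes on $Z_h=\{p:\langle F(p),h\rangle=0\}$. Suppose that $Ah\ne0$. Then $Z_h$ is a hyperplane parallel to $h$, because $A^{\mathsf T}h=-Ah$ and $\langle Ah,h\rangle=0$. The mapping $F$ cannot vanish on such a hyperplane. If instead $Ah=0$, then $\langle F(\cdot),h\rangle\equiv\langle b,h\rangle$, and the requirement becomes $F\equiv0$ or $\langle b,h\rangle\ne0$. Finally, the latter cannot hold for all nonzero $h\in K$ if $\dim K\ge2$. □

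Thus no such algorithm exists for a nonzero linear objective, for a bilinear game with $F\not\equiv0$, or for a least squares objective $\|Mx-y\|^2$ with $M\neq0$ not injective.

In infinite dimensions, even strict monotonicity is insufficient. A compact, positive, injective self-adjoint operator $A$ on $\ell^2$ satisfies (U) but has $\omega_p\equiv0$, so it fails (W). If $B$ is the closed unit ball, then $F=A+I-P_B$ satisfies (W), since $\omega_p(r)>0$ for large $r$. It fails (N), since $\omega_p(r)=0$ for $0<\|p\|<1$ and small $r$. For this last operator, weak convergence can be guaranteed and norm convergence cannot.

When feasible sets may be unbounded, a much weaker goal is also out of reach.

**Theorem 4.6** *Let $v\in\mathbb R^3$ be a unit vector. Consider maximizing $\langle v,x\rangle$ over $C$, where $c$ ranges over the convex functions with $1$-Lipschitz gradient and $\min c=0$ for which the maximum is attained. No algorithm ensures, with probability at least $3/4$ for every such $c$, that $\langle v,x_n\rangle$ converges to the optimal value. In particular, none ensures that $d_S(x_n)\to0$.*

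**Proof** Complete $v$ to an orthonormal basis $h,v,e$, and put
$$A_j=\{sh+tv:s\ge0,\ 0\le t\le\min\{1,s/j\}\}.$$
Condition (4.1) holds, with $A_\infty$ the ray spanned by $h$. For streams whose indices are eventually constant, the maximum is attained and equals $1$. On $A_\infty$ it is attained and equals $0$.

Suppose that such an algorithm exists, and apply Lemma 4.2 with $O_j=\{x:\langle v,x\rangle>1/2\}$. On the resulting problem, $\liminf_j\mathbb P(x_{n_j}\in O_j)\ge3/4$. But $\langle v,x_n\rangle\to0$ with probability at least $3/4$ on that problem, which gives $\limsup_j\mathbb P(x_{n_j}\in O_j)\le1/4$. □

So far the hard problem has depended on the algorithm. In $\ell^2$, a single problem defeats all deterministic computer programs, including those written for that problem. Call a sequence $\{x_n\}\subseteq\ell^2$ *computable* if a Turing machine, given $n$, a coordinate and $k$, returns a rational number within $2^{-k}$ of that coordinate of $x_n$.

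**Theorem 4.7** *There are a constant mapping $F$ on $\ell^2$ and a convex function $c$ with $1$-Lipschitz gradient such that:*

*(i) $F$, $c$ and $c'$ can be computed to any accuracy at finitely supported rational vectors;*

*(ii) $C$ is compact and $S\ne\emptyset$;*

*(iii) no computable sequence converges weakly to a point of $S$.*

**Proof** Write the elements of $\ell^2$ as sequences of pairs $(s_m,t_m)$, $m\ge1$. Let $B_j\subseteq\mathbb R^2$ be the trapezoid with vertices
$$(-1,0),\quad(1,0),\quad\big((-1)^j,2^{-j}\big),\quad\big((-1)^{j+1},2^{-j-1}\big).$$
These sets decrease to $B_\infty=[-1,1]\times\{0\}$. For finite $j$, the second coordinate has a unique maximizer on $B_j$, whose first coordinate is $(-1)^j$.

Enumerate the Turing machines. To machine $m$ attach a counter, initially equal to $1$. While the counter equals $j$, run the machine in a dovetailed manner for all $n\ge j$, asking for the coordinate $s_m(x_n)$ to accuracy $2^{-m-2}$. Increase the counter by one as soon as some answer $\tilde s$ satisfies $(-1)^j2^m\tilde s>1/2$. Let $j(m,k)$ be the counter after $k$ steps of this process. It is a computable function. Put $j(m)=\lim_kj(m,k)\le\infty$, and define
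$$D_k=\prod_m2^{-m}B_{j(m,k)},\qquad c=\frac12\sum_{k\ge1}2^{-k}d_{D_k}^2,\qquad F\equiv-\big((0,2^{-m})\big)_{m\ge1}.$$

The function $c$ is convex, and $c'=\sum_k2^{-k}(I-P_{D_k})$ is $1$-Lipschitz. At a finitely supported rational $x$, each term of these series involves only finitely many projections onto rational polygons, because $0\in B_j$. The tails after $k$ terms are bounded by $2^{-k}\|x\|^2$ and $2^{-k}\|x\|$, respectively. This proves (i).

The set $C=\prod_m2^{-m}B_{j(m)}$ is compact, and $S$ consists of those points of $C$ that maximize every $t_m$. This proves (ii).

Suppose that machine $m$ computes a sequence with $x_n\rightharpoonup u\in S$. If $j(m)=j<\infty$, then $(-1)^j2^ms_m(x_n)\to1$. The search in state $j$ would then succeed, which is a contradiction. If $j(m)=\infty$, then for every $j$ there is $n\ge j$ with $(-1)^j2^ms_m(x_n)>1/4$. So $s_m(x_n)$ does not converge, which is again a contradiction. □

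## 5. Concluding remarks

In dimension at least three, we have characterized the monotone Lipschitz operators whose variational inequalities over level sets can be solved, weakly or in norm, with no constraint qualification. For these operators Algorithm 3.1 suffices. For the others, no method based on values and subgradients of the constraint converges on all solvable problems. Of the three assumptions on the constraint in [4], smoothness and the boundary bound can be removed by changing the algorithm. Slater's condition can be weakened, for example to (3.2), but it cannot simply be deleted.

The negative results concern exact asymptotic convergence and algorithms that cannot project onto $C$. They do not conflict with rates for approximate feasibility and gap functions. Algorithm 3.1 was designed for generality, and we claim no efficiency for it. The construction in Section 4 uses three dimensions, and we have not settled the planar case.
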